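\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\qed}{\hspace*{\fill} $\blacksquare$}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The Mean of Unlabeled Graphs Is Unique\\ up to the Graph Matching Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference on a population of unlabeled graphs usually presupposes a unique Fr\'echet mean. The known sufficient conditions confine the population to a flat part of graph space. They exclude every normal distribution, and around a typical graph on $n$ nodes they admit noise of order only $n^{-1/2}$ per edge. We show that the mean remains unique up to the noise level at which a noisy graph can no longer be matched to its noise-free original. In this range, the bias is exponentially small, the sample mean has essentially the risk and the limit law of the average of labeled graphs, and the population Majorize-Minimize-Mean iteration contracts near the mean. The results hold for every asymmetric graph and for dependent noise with a small Gaussian component. All constants are independent of $n$. For almost all graphs the threshold is $\sqrt{n/(4\log n)}$, and it is sharp: at this level, nearly isotropic Gaussian noise produces two means, one close to the original graph and one uncorrelated with it.
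\end{abstract}

\tableofcontents

\section{Introduction}

Averaging is the basic way to remove noise from repeated observations. If the observations are graphs without node labels, they have to be aligned before they can be averaged. The Fr\'echet mean \cite{Frechet,Jiang} does both at once by minimizing the expected squared distance under optimal alignment. Two-sample tests \cite{Kolaczyk}, change point methods \cite{Zambon}, and principal components \cite{Calissano} for graphs are built on this concept.

Jain \cite{Jain} showed that in graph edit kernel spaces a mean exists and is consistently estimated by sample means. He also gave a condition for uniqueness: the population must lie in a narrow cone around an asymmetric graph. Inside this cone, graph space is Euclidean and no alignment is ever in doubt. The condition therefore excludes even the simplest statistical model, a fixed graph observed with Gaussian noise. For this model and its relatives, four questions arise:
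\begin{enumerate}
\itemsep0em
\item[(Q1)] How much noise can be added before the mean ceases to be unique?
\item[(Q2)] How much noise can be added before the mean ceases to resemble the original graph?
\item[(Q3)] How much statistical accuracy is lost because the labels are missing?
\item[(Q4)] What happens to the mean when there is too much noise?
\end{enumerate}

There is a natural benchmark. Suppose we \emph{knew} the original graph and only had to match one noisy copy to it. This succeeds up to some noise level $\sigma_*$, which we call the matching threshold. The mean faces a seemingly harder task. It does not know the original, and it ranges over all graphs, including those that are good at fitting noise.

We show that the mean nevertheless reaches the benchmark. There are two groups of results:
\begin{enumerate}
\item \emph{Below the threshold}: For every asymmetric graph, the mean is unique and exponentially close to the original. The Fr\'echet function grows quadratically on the whole graph space. We obtain a risk bound for every sample size and a central limit theorem whose covariance is exponentially close to that of labeled data.
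\item \emph{At and above the threshold}: For almost all simple graphs we determine $\sigma_*$ and show that it cannot be replaced by $(1+\eta)\sigma_*$ for any $\eta>0$. Under isotropic noise above the threshold, almost every graph, suitably rescaled, fits the population better than the original. Under a slight anisotropy, the mean jumps at the threshold, and two distant means coexist.
\end{enumerate}

Section \ref{sec:background} fixes the setting. Section \ref{sec:theory} states and discusses the results, and Section \ref{sec:conclusion} lists what remains open. The Appendix contains the proofs.

\subsection{Related Work}

\paragraph*{Uniqueness.} The cone condition is Theorem 3.3 of \cite{Jain}. Kolaczyk et al.\ \cite{Kolaczyk} found such a condition independently, gave a complete proof, and derived a central limit theorem under it. It parallels the small ball condition on manifolds \cite{Afsari}. On symmetric spaces, radially decreasing densities also have a unique mean \cite{Le}, but graph spaces lack the required symmetry. Huckemann and Lytchak \cite{HL} recently asked which distributional families guarantee unique means. \emph{Sample} means are generically unique on manifolds \cite{AM} and in quotients by finite groups \cite{MNW}, which does not imply uniqueness of the population mean. Mixon et al.\ \cite{MNW} also certify sample means of Gaussian data modulo sign at high noise. Their Example 3.10 shows that the Euclidean average of data need not be a mean even if every data point is optimally aligned with it. Thus correct matching alone does not answer (Q2).

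\paragraph*{Bias.} Devilliers et al.\ \cite{Dev1,Dev2} proved that the mean of a noisy template in a quotient space is biased, and that the bias is asymptotically linear in large noise. For a finite group $G$ and isotropic Gaussian noise of level $\sigma$, they bound the bias by $\sigma\sqrt{8\log|G|}$ (\cite{Dev1}, Theorem 3.3). Small-noise asymptotics of the Fr\'echet variation for a fixed cyclic group appear in \cite{MRA}.

\paragraph*{Graph Matching.} Two Gaussian graphs with correlation $\varrho$ can be matched when $\varrho^2$ exceeds $4\log n/n$ \cite{Ganassali,WXY}. Our value of $\sigma_*$ for typical graphs is a variant of this known result. Extensions treat several graphs \cite{VM,EG} and label recovery with an unknown template \cite{Price}. These works concern the recovery of hidden labels from a finite sample. Our subject is the set of minimizers of the population Fr\'echet function.

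\paragraph*{Methods.} The dilation step in Section \ref{app:bias} is an approximate form of the extendible geodesics argument of Ahidar-Coutrix et al.\ \cite{ALP}. They assume that the mean survives a dilation of the population. Lemma \ref{lem:key} takes the place of this assumption. The Gaussian integral in the risk bound is a PAC-Bayesian device \cite{Catoni}. The changes of measure in Lemmas \ref{lem:tails} and \ref{lem:width} are standard in converses to coding theorems. Robust asymmetry of random graphs, which we use in Section \ref{app:typical}, was studied in \cite{KSV}.

\section{Noisy Graphs in Graph Edit Kernel Spaces}\label{sec:background}

This section introduces the space, the populations, and the matching threshold.

\paragraph*{Graph Space.} A graph on $n$ nodes with attributes in $\R^d$ is represented by a matrix $x$ in the Euclidean space $\X=(\R^d)^{n\times n}$. For undirected graphs with edge weights only, we take $\X=\R^{\binom n2}$. Let $D=\dim\X$. The group $G$ of node permutations acts on $\X$ by linear isometries, and a graph is an orbit $[x]$. The graph edit kernel and its metric are
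\[
\kappa(x,z)=\max_{g\in G}\ip{x,gz},\qquad \delta(x,z)=\min_{g\in G}\nm{x-gz}.
\]
The Dirichlet cell $\D_z=\{x:\nm{x-z}=\delta(x,z)\}$ is the cone of matrices that are optimally aligned with $z$. Theorems \ref{thm:bias} and \ref{thm:unique} hold for every non-trivial finite group of linear isometries of a Euclidean space.

\paragraph*{The Matching Threshold.} Fix $a\in\X$ and put $v_g=ga-a$. The degree of asymmetry is $\chi=\min_{g\ne1}\nm{v_g}$, and $a$ is asymmetric if $\chi>0$. In this case the cells $g\D_a$ cover $\X$ and overlap in null sets. We have $a+w\in\D_a$ if and only if
\[
\rho(w):=\max_{g\neq1}\frac{2\ip{w,v_g}_+}{\nm{v_g}^2}\le 1 .
\]
Throughout, $W$ is a standard Gaussian vector in $\X$.

\begin{definition}
The matching threshold of an asymmetric graph $[a]$ is $\sigma_*=1/\E\rho(W)$.
\end{definition}

The function $\rho$ is $2/\chi$-Lipschitz. By Gaussian concentration, $\exp(-\chi^2(1/\sigma-1/\sigma_*)^2/8)$ bounds the probability that $a+\sigma W$ is matched to $a$ incorrectly if $\sigma<\sigma_*$, and the probability that it is matched correctly if $\sigma>\sigma_*$. This explains the name. We always have
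\begin{equation}\label{eq:range}
\chi\big/\sqrt{8\log|G|}\;\le\;\sigma_*\;\le\;\chi\sqrt{\pi/2}.
\end{equation}

\paragraph*{Populations.} A population with \emph{center} $a$ is the law of $[X]$, where $X=a+\xi$ and $\E\xi=0$. It has \emph{noise level} $\sigma>0$ if
\begin{equation}\label{eq:cx}
\E f(\xi)\le\E f(\sigma W)\qquad\text{for all convex } f:\X\to\R .
\end{equation}
It has a \emph{Gaussian component} $\tau>0$ if $\xi=\xi_0+\tau W'$, where $W'$ is standard Gaussian and independent of $\xi_0$. Comparing variances gives $\tau\le\sigma$. The following examples indicate the scope.
\begin{enumerate}
\itemsep0em
\item Gaussian noise with any covariance between $\tau^2I$ and $\sigma^2I$ has both properties. We call the case $\xi=\sigma W$ the \emph{normal population}.
\item Independent centered entries in $[-1,1]$ have level $\sqrt{\pi/2}$. Indeed, random signs dominate them in the sense of \eqref{eq:cx}, and $\operatorname{sign}W=\sqrt{\pi/2}\,\E[W\mid\operatorname{sign}W]$.
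\item If $\E e^{\ip{\xi,u}}\le e^{K^2\nm u^2/2}$ for all $u$, then $\xi$ has level $CK$ for an absolute constant $C$ (\cite{vH}, Theorem 1.1). The entries may be dependent.
\end{enumerate}
Adding an independent measurement error $\tau W'$ to noise of level $\sigma$ gives level $\sqrt{\sigma^2+\tau^2}$.

\paragraph*{Means.} A \emph{mean} is a minimizer $[m]$ of the Fr\'echet function $F(z)=\E\,\delta(X,z)^2$. A \emph{sample mean} $[m_N]$ of independent copies $X_1,\dots,X_N$ is a measurably chosen minimizer of $\sum_i\delta(X_i,z)^2$. Means exist, and sample means approach the set of means almost surely (\cite{Jain}, Theorem 3.2).

\section{Fr\'echet Functions of Noisy Graphs}\label{sec:theory}

The first two parts of this section treat noise below the threshold. There we assume that $a$ is asymmetric and that the population has center $a$ and noise level
\begin{equation}\label{eq:below}
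\sigma\le(1-\eta)\,\sigma_*\qquad\text{for some }0<\eta<1 .
\end{equation}
We write
\[
t=\eta\chi/\sigma,\qquad \eps=e^{-c_0t^2}.
\]
Here and below, $c_0$ and $C_0$ are suitable positive absolute constants. In particular, they do not depend on $a$, $D$, or $G$.

\subsection{Bias and Risk}

The first result addresses (Q2) and (Q3). It needs no Gaussian component and therefore covers discrete populations.

\begin{theorem}\label{thm:bias}
Assume \eqref{eq:below} and $t^2\ge C_0\log(2/\eta)$. Then:
\begin{enumerate}
\item Every mean satisfies $\delta(m,a)\le\eps\sigma$.
\item For every $N\ge1$, every sample mean satisfies
\[
\E\,\delta(m_N,a)^2\le\frac{15}{\eta}\log\Big(1+\frac8\eta\Big)\,\frac{\sigma^2D}{N}+\eps^2\sigma^2 .
\]
\end{enumerate}
\end{theorem}

\proof Section \ref{app:bias}. \qed

\bigskip

The first statement replaces the factor $\sqrt{8\log n!}$ in the bias bound of \cite{Dev1} by the exponentially small factor $\eps$. In the second statement, $\sigma^2D/N$ is the risk of the ordinary average of $N$ \emph{labeled} graphs from the normal population.

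\subsection{Uniqueness and Central Limit Theorem}

Let $X^z$ be the representation of $[X]$ that is optimally aligned with $z$. It is almost surely unique if $z$ is asymmetric and $X$ has a density. Applied to the population, one step of the Majorize-Minimize-Mean (MMM) Algorithm of \cite{Jain} is the map $\Phi(z)=\E X^z$. The following theorem is the main result.

\begin{theorem}\label{thm:unique}
Assume \eqref{eq:below}, and let the population have a Gaussian component $\tau$ with
\[
t^2\ge C_0\log\frac{2\sigma}{\eta\tau}.
\]
Then:
\begin{enumerate}
\item The mean $[m]$ is unique, and $F(z)-F(m)\ge\frac\eta8\,\delta(z,m)^2$ for all $z\in\X$.
\item The map $\Phi$ sends the ball $\B=\{z:\nm{z-a}<\eta\chi/64\}$ into itself and is $\eps$-Lipschitz on $\B$. Its fixed point $m\in\B$ represents the mean.
\item If $m_N$ is optimally aligned with $m$, then $\sqrt N(m_N-m)$ converges in law to $\mathcal N(0,\Sigma)$, where $\nm{\Sigma-\Cov\xi}_{\mathrm{op}}\le\eps\sigma^2$.
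\end{enumerate}
\end{theorem}

\proof Section \ref{app:unique}. \qed

\bigskip

The condition on $t$ is mild. For the normal population, \eqref{eq:range} shows that it holds with $\eta=1/2$ whenever $\sigma\le c\sigma_*$, where $c$ is an absolute constant. Along a sequence of graphs with $\chi/\sigma_*\to\infty$, it eventually holds for every fixed $\eta$, so that the whole range below $\sigma_*$ is covered. For other populations, the ratio $\tau/\sigma$ may be exponentially small in $t^2$.

\subsection{The Threshold for Almost All Graphs}

We now take $\X=\R^{\binom n2}$ and encode a simple graph by $+1$ for an edge and $-1$ for a non-edge. Then $\nm a^2=D=\binom n2$. Put
\[
\sigma_n=\sqrt{\frac{n}{4\log n}} .
\]
Section \ref{app:typical} defines an explicit set $\T_n\subseteq\{\pm1\}^D$ of \emph{typical} graphs, which contains a fraction $1-o(1)$ of all graphs. All limits below refer to $n\to\infty$ and are uniform over $\T_n$.

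\begin{theorem}\label{thm:typical}
Let $a\in\T_n$. Then $\sigma_*=(1+o(1))\sigma_n$ and $\chi^2=(4+o(1))n$. For fixed $s>0$ the following holds:
\begin{enumerate}
\item If $s<1$, there is $c(s)>0$ such that for large $n$ every population with center $a$, noise level $s\sigma_n$, and Gaussian component $\tau\ge n^{-c(s)}\sigma_n$ satisfies the hypotheses of Theorems \ref{thm:bias} and \ref{thm:unique}. Its mean is unique, and $\delta(m,a)=o(\sigma_n)$.
\item If $s>1$, every mean of the normal population with $\sigma=s\sigma_n$ has norm $(s+o(1))\nm a$. Moreover,
\[
F(a)-F(m)\ge\big((s-1)^2-o(1)\big)\nm a^2,\qquad F(sb)-F(m)=o(\nm a^2)\quad\text{for all }b\in\T_n .
\]
\end{enumerate}
\end{theorem}

\proof Section \ref{app:typical}. \qed

\bigskip

For comparison, the cone of \cite{Jain} circumscribes a ball of radius $\chi/2\approx\sqrt n$. Independent noise $\pm\sigma$ on each entry stays in this cone only if $\sigma=O(n^{-1/2})$. Theorem \ref{thm:typical} raises the admissible noise by a factor of order $n/\sqrt{\log n}$. The cone condition makes no assumption on the shape of the distribution, so it is not a special case of ours.

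As a discrete example, flip each entry of $b\in\T_n$ independently with probability $(1-\varrho)/2$. This population has center $\varrho b$ and noise level $(1+\varrho)\sqrt{\pi/2}$. Theorem \ref{thm:bias} applies as soon as $\varrho\ge3\sqrt{\log n/n}$ and places every mean within distance $o(1)$ of $\varrho b$.

\subsection{Loss of Uniqueness}

The second part of Theorem \ref{thm:typical} shows that the bias bound and the quadratic growth fail above $\sigma_*$. Uniqueness itself fails at the same point. Fix $0<\theta<1$, which may be arbitrarily small. Choose $k=\lfloor\log n\rfloor$ disjoint blocks of $\lfloor n/k\rfloor$ nodes. Let $Q_s$ be the population with center $a$ and independent Gaussian noise of standard deviation $s\sigma_n$ on pairs inside a block and $(1-\theta)s\sigma_n$ on all other pairs. For fixed $s<1$ and large $n$, its mean is unique and close to $[a]$ by Theorem \ref{thm:typical}.

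\begin{theorem}\label{thm:jump}
Let $a\in\T_n$.
\begin{enumerate}
\item For fixed $s>1$, every mean of $Q_s$ satisfies $\nm m=(s+o(1))\nm a$ and $\kappa(a,m)=o(\nm a^2)$.
\item There is $s=1+o(1)$ for which $Q_s$ has two means $[m]$ and $[m']$ with
\[
\delta(m,a)=o(\nm a),\qquad \kappa(a,m')=o(\nm a^2),\qquad \delta(m,m')=(\sqrt2+o(1))\nm a .
\]
\end{enumerate}
\end{theorem}

\proof Section \ref{app:jump}. \qed

\bigskip

Thus the mean of $Q_s$ reproduces the center below the threshold and is asymptotically uncorrelated with it above the threshold, even after optimal alignment. In particular, the factor $1-\eta$ in \eqref{eq:below} cannot be replaced by any constant larger than one.

\section{Conclusion}\label{sec:conclusion}

The mean of a noisy graph is unique, nearly unbiased, and asymptotically normal as long as the noise stays below the graph matching threshold. For almost all simple graphs, this is exactly the range in which uniqueness can be guaranteed. Methods that presuppose a unique mean can therefore be applied to a large class of populations with full support.

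Several questions remain open. For exactly isotropic noise above the threshold, we have shown that near-minimizers abound, but not whether the exact minimizer is unique. The uniqueness proof uses a Gaussian component and does not cover purely discrete noise. Finally, we proved sharpness for typical graphs only. Graphs with a few nearly interchangeable nodes have a small matching threshold and may keep a unique mean well beyond it.

\appendix
\section{Proofs}

We use Gaussian concentration in the following form \cite{BLM}. If $f$ is $K$-Lipschitz, then each tail of $f(W)-\E f(W)$ at distance $y$ has probability at most $e^{-y^2/2K^2}$. The expected maximum of $k$ such centered variables is at most $K\sqrt{2\log k}$.

\subsection{Tail Estimates}\label{app:tails}

In Sections \ref{app:tails}--\ref{app:unique} we rescale so that $\sigma=1$. Then $\E\rho(W)\le1-\eta$ and $t=\eta\chi$. We call a quantity \emph{negligible} if it is at most $C\eta^{-C}e^{-ct^2}$ for absolute constants $C,c>0$. Only finitely many such bounds occur. We choose $c_0$ small and then $C_0$ large so that $t\ge64$, $\eps\le1/3$, and each of these bounds is at most $\eps^2$ in the setting of Theorem \ref{thm:bias} and at most $\tau\eps^2$ in the setting of Theorem \ref{thm:unique}.

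Define
\[
R(w)=\frac4\eta\max_{g\ne1}\Big(\frac{2\ip{w,v_g}}{\nm{v_g}}-\Big(1-\frac\eta2\Big)\nm{v_g}\Big)_+ .
\]
For any family of vectors $e_g$ with $\nm{e_g}\le1$, define
\begin{equation}\label{eq:T}
T(w)=\max_{g\ne1}\Big(|\ip{w,e_g}|-\tfrac32\nm{v_g}\Big)_+ .
\end{equation}
Both functions are convex and vanish at $0$. They are Lipschitz with constants $8/\eta$ and $1$, respectively. Finally, let $\Theta=\sum_{g\in G}e^{-\nm{v_g}^2}$.

\begin{lemma}\label{lem:tails}
The number $\Theta-1$ is negligible. So are the first four moments of $R(W)$, $T(W)$, $R(\xi)$, and $T(\xi)$, uniformly in the family $(e_g)$.
\end{lemma}

\proof By concentration, $p_0=\P(a+W\in\D_a)\ge1-e^{-t^2/8}$. A change of measure and the Cauchy--Schwarz inequality give
\begin{align*}
p_0=\P(ga+W\in g\D_a)&=\E\big[\one\{a+W\in g\D_a\}\,e^{\ip{W,v_g}-\nm{v_g}^2/2}\big]\\
&\le\P(a+W\in g\D_a)^{1/2}\,e^{\nm{v_g}^2/2}.
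\end{align*}
The probabilities in the last line sum to one. Hence $\Theta\le p_0^{-2}$, which is the first claim. For $y\ge0$, a union bound gives $\P(T(W)>y)\le2(\Theta-1)e^{-y^2/2}$.

For $R$, let $r_j=2^j\chi$ with $j\ge0$. Define $\rho_j$ like $\rho$, but with the maximum restricted to $r_j\le\nm{v_g}<2r_j$, and omit empty ranges. Then $\rho_j$ is $2/r_j$-Lipschitz and $\E\rho_j(W)\le1-\eta$. If $R(w)>8y/\eta$, then $\rho_j(w)>1-\eta/2+y/r_j$ for some $j$. Therefore
\[
\P\big(R(W)>8y/\eta\big)\le\sum_{j\ge0}e^{-(2^jt/2+y)^2/8}\le2e^{-t^2/32}e^{-y^2/8}.
\]
Integrating the tails proves the claims for $W$. They pass to $\xi$ by \eqref{eq:cx}, because the powers of $R$ and $T$ are convex. \qed

\subsection{Proof of Theorem \ref{thm:bias}}\label{app:bias}

For $z,w\in\X$ put
\[
\psi_z(w)=\tfrac12\big(\nm w^2-\delta(a+w,z)^2\big)=\max_{g\in G}\big(\ip{w,gz-a}-\tfrac12\nm{gz-a}^2\big).
\]
This function is convex in $w$. We have $\psi_a\ge0$, $\psi_z(0)=-\delta(a,z)^2/2$, and $F(z)=\E\nm\xi^2-2\E\psi_z(\xi)$. Let $\lambda=(1-\eta/4)^{-1}\le4/3$. Convexity on the segment from $0$ to $\lambda w$ gives
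\begin{equation}\label{eq:dilate}
\psi_z(w)\le\lambda^{-1}\psi_z(\lambda w)-\frac\eta8\,\delta(a,z)^2 .
\end{equation}
The next lemma says that no graph $z$ fits the dilated noise noticeably better than $a$ does.

\begin{lemma}\label{lem:key}
For every $z\in\X$ we have $\E\exp\big(\lambda^{-2}\psi_z(\lambda W)-R(W)^2\big)\le\Theta$.
\end{lemma}

\proof Let $\varphi$ be the density of $\lambda W$, and let $f_z(x)=\max_g\varphi(x-gz)$. The function $f_z$ is $G$-invariant and has integral at most $|G|$. Its integral over each cell $g\D_a$ is therefore at most one. Since $e^{\psi_z(w)/\lambda^2}\varphi(w)=f_z(a+w)$, we obtain
\[
\E\big[e^{\psi_z(\lambda W)/\lambda^2}\,\one\{a+\lambda W\in g\D_a\}\big]\le1 .
\]
On the event $a+\lambda W\in g\D_a$ we have $2\ip{W,v_g}\ge(1-\eta/4)\nm{v_g}^2$, and thus $R(W)\ge\nm{v_g}$. Multiply the displayed inequality by $e^{-\nm{v_g}^2}$ and sum over $g$. \qed

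\paragraph*{Bias.} The number $\gamma=\E R(W)^2+\log\Theta$ is negligible. Lemma \ref{lem:key} and Jensen's inequality give $\E\psi_z(\lambda W)\le\lambda^2\gamma$. Together with \eqref{eq:cx}, \eqref{eq:dilate}, and $\psi_a\ge0$, this yields
\begin{equation}\label{eq:growth}
F(z)-F(a)\ge\frac\eta4\,\delta(a,z)^2-2\lambda\gamma\ge\frac\eta4\big(\delta(a,z)^2-\eps^2\big)\qquad\text{for all }z\in\X .
\end{equation}
The first assertion follows.

\paragraph*{Risk.} For $\mathbf w=(w_1,\dots,w_N)$ define
\[
\Psi(z,\mathbf w)=\frac1N\sum_{i=1}^N\psi_z(\lambda w_i)-\frac\eta{16}\nm{z-a}^2,\qquad\Gamma(\mathbf w)=\max_z\Psi(z,\mathbf w).
\]
Represent the sample mean so that $\nm{m_N-a}=\delta(m_N,a)$, and let $\xi_i=X_i-a$. Optimality gives $\sum_i\psi_{m_N}(\xi_i)\ge\sum_i\psi_a(\xi_i)\ge0$. By \eqref{eq:dilate}, we get
\[
\frac\eta{16}\,\delta(m_N,a)^2\le\Gamma(\xi_1,\dots,\xi_N).
\]
The function $\Gamma$ is convex. Applying \eqref{eq:cx} to one argument at a time bounds the expectation of the right side by $\E\Gamma(\mathbf W)$, where $W_1,\dots,W_N$ are independent copies of $W$.

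As a function of $z$, $\Psi$ is the maximum of finitely many quadratics with Hessian $-(1+\eta/8)I$. One of them attains the value $\Gamma(\mathbf W)$ at its apex. Integrating this quadratic alone gives
\[
\int_\X e^{N\Psi(z,\mathbf W)/\lambda^2}dz\ge e^{N\Gamma(\mathbf W)/\lambda^2}\Big(\frac{2\pi\lambda^2}{N(1+\eta/8)}\Big)^{D/2}.
\]
Multiply by $e^{-\sum_iR(W_i)^2}$ and take expectations. By independence and Lemma \ref{lem:key}, the left side becomes at most $\Theta^N\big(2\pi\lambda^2/(N\eta/8)\big)^{D/2}$. Jensen's inequality now gives
\[
\E\Gamma(\mathbf W)\le\lambda^2\Big(\gamma+\frac D{2N}\log\Big(1+\frac8\eta\Big)\Big).
\]
Since $8\lambda^2\le15$ and $16\lambda^2\gamma/\eta$ is negligible, the second assertion follows. \qed

\subsection{Proof of Theorem \ref{thm:unique}}\label{app:unique}

Let $h(z)=\E\kappa(X,z)$. This function is convex and positively homogeneous, and
\begin{equation}\label{eq:Fh}
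F(z)=\E\nm X^2+\nm z^2-2h(z).
\end{equation}
The ball $\B$ has radius $r=t/64\ge1$. For $z\in\B$ and $g\ne g'$ we have $\nm{gz-g'z}\ge\chi-2r\ge12$. In particular, all points of $\B$ are asymmetric.

\begin{lemma}\label{lem:smooth}
The function $h$ is twice continuously differentiable on $\B$, and $\nabla h=\Phi$.
\end{lemma}

\proof The density $f$ of $X$ is the convolution of a Gaussian density with a law whose moments are all finite. So $f$ is continuous and decays faster than any power. The maximum in $\kappa(X,z)$ is almost surely attained only once. Dominated convergence gives, as in Theorem 3.2 of \cite{Dev1},
\[
\nabla h(z)=\E X^z=\int_\X\tilde f(x)\prod_{g\ne1}\one\{\ip{x,\nu_g}\ge0\}\,dx,
\]
where $\tilde f(x)=x\sum_gf(gx)$ and $\nu_g=z-gz$. The vectors $\nu_g$ are pairwise linearly independent, because a line meets a sphere in at most two points. Hence $\nu_{g'}^\perp\cap\nu_g^\perp$ is a null set of the hyperplane $\nu_g^\perp$ for $g'\ne g$.

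Regard the integral as a function of the free variables $(\nu_g)$. Integrate first along $\nu_g$ and use dominated convergence. This shows that the derivative with respect to $\nu_g$ in a direction $e$ is
\[
\frac1{\nm{\nu_g}}\int_{\nu_g^\perp}\tilde f(x)\ip{x,e}\prod_{g'\ne1,g}\one\{\ip{x,\nu_{g'}}\ge0\}\,dx .
\]
By the same null set property, this expression is continuous in all the variables. \qed

\bigskip

The next lemma is the core of the proof. We compare the curvature of $\kappa(x,z)$ in $z$ with its curvature in $x$, which can be integrated by parts. The comparison is made only among permutations that compete for the optimal alignment. This removes all dependence on $D$ and $|G|$.

\begin{lemma}\label{lem:hessian}
Uniformly in $z\in\B$ and unit vectors $u$, the quantities $\tau\ip{u,\nabla^2h(z)u}$ and $\E\ip{X^z-X,u}^2$ are negligible.
\end{lemma}

\proof Write $z=a+ry$ with $\nm y<1$, and $x=a+w$.

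\medskip\noindent
\emph{Step 1: Active permutations.} For $\nm e\le1$, let $T_e$ be the function \eqref{eq:T} for the family $e_g=(ge-e)/2$. Since $|\ip{a,ge-e}|=|\ip{g^{-1}a-a,e}|\le\nm{v_g}$, we have
\begin{equation}\label{eq:incr}
|\ip{x,ge-e}|\le4\nm{v_g}+2T_e(w).
\end{equation}
Put $\Lambda=R+T_y+T_u$. This function is $10/\eta$-Lipschitz and vanishes at $0$. The first four moments of $\Lambda(\xi)$ are negligible by Lemma \ref{lem:tails}.

Call $g$ \emph{active} at $w$ if $\ip{x,gz-z}\ge-\eta\nm{v_g}^2/16$. We have
\[
\ip{x,gz-z}=\ip{w,v_g}-\tfrac12\nm{v_g}^2+r\ip{x,gy-y}.
\]
If $g\ne1$ is active, then \eqref{eq:incr} and $r\le\eta\nm{v_g}/64$ give
\[
\ip{w,v_g}\ge\Big(\frac12-\frac\eta8\Big)\nm{v_g}^2-\frac\eta{32}\nm{v_g}\,T_y(w).
\]
By the definition of $R$, this implies $R(w)\ge\nm{v_g}-T_y(w)/4$. Consequently, every active $g$ satisfies
\begin{equation}\label{eq:active}
\nm{v_g}\le\Lambda(w),\qquad\nm{gz-z}\le2\Lambda(w),\qquad|\ip{x,gu-u}|\le6\Lambda(w).
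\end{equation}
These bounds are trivial for $g=1$. The permutation $g$ that attains $\kappa(X,z)$ is active at $\xi$, and $\ip{X^z-X,u}=\ip{X,gu-u}$. This proves the claim about $X^z$.

\medskip\noindent
\emph{Step 2: Comparison of curvatures.} For $\beta>0$ let
\[
\kappa_\beta(x,z)=\frac1\beta\log\sum_ge^{\beta\ip{x,gz}},\qquad \pi_g=e^{\beta(\ip{x,gz}-\kappa_\beta(x,z))},\qquad V(w)=\sum_g\pi_g\,(gz-z).
\]
Let $\partial_u$ denote the derivative in $z$ along $u$. Direct differentiation gives
\[
\partial_u^2\kappa_\beta=\frac\beta2\sum_{g,g'}\pi_g\pi_{g'}\ip{x,gu-g'u}^2,\qquad
\dv V=\frac\beta2\sum_{g,g'}\pi_g\pi_{g'}\nm{gz-g'z}^2 .
\]
If $g\ne g'$ are both active, then $\ip{x,gu-g'u}^2\le144\Lambda^2\le\Lambda^2\nm{gz-g'z}^2$. An inactive $g$ has weight $\pi_g\le e^{-\beta\eta\chi^2/16}$. Since $\xi$ has finite moments, the terms with an inactive permutation contribute $o(1)$ to each expectation below as $\beta\to\infty$, uniformly in $z$ and $u$. For $h_\beta(z)=\E\kappa_\beta(X,z)$ we obtain
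\[
\partial_u^2h_\beta(z)\le\E\big[\Lambda^2\dv V\big]+o(1),
\]
where $\Lambda$ and $V$ are evaluated at $\xi$.

\medskip\noindent
\emph{Step 3: Integration by parts.} Recall that $\xi=\xi_0+\tau W'$. The field $\Lambda^2V$ is locally Lipschitz, and both the field and its derivative grow at most polynomially. Gaussian integration by parts, conditionally on $\xi_0$, gives
\[
\E\big[\Lambda^2\dv V\big]=\frac1\tau\E\big[\Lambda^2\ip{V,W'}\big]-2\E\big[\Lambda\ip{\nabla\Lambda,V}\big].
\]
Let $T'$ be the function \eqref{eq:T} for the family $e_g=(gz-z)/\nm{gz-z}$, evaluated at $W'$. For active $g$, the bounds \eqref{eq:active} give
\[
|\ip{gz-z,W'}|\le2\Lambda\big(T'+\tfrac32\Lambda\big),\qquad|\ip{gz-z,\nabla\Lambda}|\le20\Lambda/\eta .
\]
Therefore
\[
\partial_u^2h_\beta(z)\le\frac1\tau\E\big[2\Lambda^3T'+3\Lambda^4\big]+\frac{40}\eta\E\Lambda^2+o(1).
\]
Both expectations are negligible by Lemma \ref{lem:tails}, since $\Lambda^3T'\le\Lambda^4+T'^4$. We have $0\le h_\beta-h\le\beta^{-1}\log|G|$. So the bound passes to the second differences of $h$ in $\B$, and by Lemma \ref{lem:smooth} to $\partial_u^2h$. Since $\tau\le1$, the claim follows. \qed

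\paragraph*{Uniqueness and Growth.} Lemma \ref{lem:hessian} gives $0\preceq\nabla^2h\preceq\eps I$ on $\B$. By \eqref{eq:Fh}, we have $\nabla^2F\succeq2(1-\eps)I$ on $\B$. By \eqref{eq:growth}, every mean has a representation $m$ with $\nm{m-a}\le\eps$, and this representation lies in $\B$. A strictly convex function has at most one minimizer, so the mean is unique.

If $\delta(z,a)<r$, we may assume $z\in\B$, and then $F(z)-F(m)\ge(1-\eps)\nm{z-m}^2$. Otherwise $\delta(z,a)\ge1\ge3\eps$, and \eqref{eq:growth} gives
\[
F(z)-F(m)\ge\frac\eta4\big(\delta(z,a)^2-\eps^2\big)\ge\frac\eta8\big(\delta(z,a)+\eps\big)^2\ge\frac\eta8\,\delta(z,m)^2 .
\]

\paragraph*{Contraction.} The map $\Phi=\nabla h$ is $\eps$-Lipschitz on $\B$, and $\nabla F(m)=0$ means $\Phi(m)=m$. For $z\in\B$ we get $\nm{\Phi(z)-a}\le\eps(r+\eps)+\eps<r$.

\paragraph*{Central Limit Theorem.} We apply Theorem 5.23 of \cite{vdV} to the loss $z\mapsto\delta(X,z)^2/2$. That theorem makes four assumptions: the loss is almost surely differentiable at $m$; it is Lipschitz near $m$ with a square integrable constant; its expectation has a second order expansion at $m$ with invertible Hessian $J$; and the empirical minimizers converge to $m$ in probability. It concludes that $\sqrt N(m_N-m)$ is asymptotically centered normal with covariance $J^{-1}SJ^{-1}$, where $S$ is the covariance of the gradient of the loss at $m$.

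Here the gradient is $m-X^m$, and $\nm X+\nm a+r$ is a Lipschitz constant on $\B$. Lemma \ref{lem:smooth} provides the expansion with $J=I-\nabla^2h(m)$. Consistency holds because the mean is unique. Hence $\Sigma=J^{-1}\Cov(X^m)J^{-1}$. By Lemma \ref{lem:hessian} and $\Cov\xi\preceq I$, both $\tau\nm{J^{-1}-I}_{\mathrm{op}}$ and $\nm{\Cov X^m-\Cov\xi}_{\mathrm{op}}$ are negligible. The bound on $\Sigma$ follows. \qed

\subsection{Proof of Theorem \ref{thm:typical}}\label{app:typical}

Let $q=q(g)$ be the number of nodes moved by $g$. At most $n^q$ permutations move $q$ or fewer nodes. The number of pairs that contain a moved node is
\[
p=p(g)=\tbinom n2-\tbinom{n-q}2=q(2n-q-1)/2\ge q(n-1)/2 .
\]
We define $\T_n$ as the set of all $a\in\{\pm1\}^D$ with
\[
\big|\,\nm{ga-a}^2-2p(g)\,\big|\le n^{-1/3}p(g)\qquad\text{for all }g\in G .
\]
For uniformly random $a$, the expectation of $\nm{ga-a}^2$ lies in $[2p-q,2p]$, because $g$ fixes at most $q/2$ of these $p$ pairs. The variable depends on $p$ entries, each of which changes it by at most $8$. By the bounded differences inequality \cite{BLM}, the condition fails for a given $g\neq1$ with probability at most $2\exp(-n^{-2/3}p/128)$ when $n$ is large. The sum over $g$ tends to zero, so almost all graphs are typical.

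Let $a\in\T_n$. The smallest positive value of $p$ is $2n-3$, which gives $\chi^2=(4+o(1))n$. From $\ip{a,ga}=D-\nm{v_g}^2/2$ we get
\begin{equation}\label{eq:overlap}
\ip{a,ga}\le\big((1-q(g)/n)^2+n^{-1/3}\big)\nm a^2 .
\end{equation}
Put $L=\sqrt{2\log n!}$. Then $\sigma_nL=(1+o(1))\nm a$, and $\E\kappa(W,u)\le L$ for all unit vectors $u$.

\begin{lemma}\label{lem:width}
For $a\in\T_n$ we have $\sigma_*=(1+o(1))\sigma_n$ and $\E\kappa(W,a/\nm a)=(1+o(1))L$.
\end{lemma}

\proof Let $\Pi_g$ be the coordinate projection onto the pairs that contain a moved node, so that $v_g=\Pi_gga-\Pi_ga$. Let $Y$ be the least non-negative number such that, for all $g\ne1$,
\begin{align*}
\ip{W,v_g}&\le\nm{v_g}\sqrt{2q(\log n+Y)},\\
\ip{W,\Pi_gga}&\le\sqrt{2pq(\log n+Y)},\\
-\ip{W,\Pi_ga}&\le\sqrt{2pq(\log(en/q)+Y)} .
\end{align*}
The last inequality depends only on the set of moved nodes, for which there are at most $(en/q)^q$ choices. A union bound gives $\P(Y>y)\le3\sum_{q\ge2}e^{-qy}$, and so $\E\sqrt Y=O(1)$. For $q\le n/\log n$ we use the first inequality and $\nm{v_g}^2=(2+o(1))qn$. For larger $q$ we use the other two and $2q/p\le4/(n-1)$. Together they give
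\[
\rho(W)\le\frac{2+o(1)}{\sqrt n}\Big(\sqrt{\log n}+\sqrt{\log(e\log n)}+2\sqrt Y\Big).
\]
Hence $\sigma_*\ge(1-o(1))\sigma_n$.

Now let $u=a/\nm a$ and $\ell=\nm a(1/\sigma_*+4/\chi)$. We have just shown $\ell\le(1+o(1))L$. By concentration, $\ell u+W$ lies in the cone $\D_a$ with probability at least $1-e^{-2}$. It therefore lies in $A=\{x\in\D_a:|\ip{x,u}-\ell|\le1\}$ with probability at least $1/2$. On $A$, the density of $\ell u+W$ is at most $e^{\ell^2/2+\ell}$ times that of $W$. The sets $gA$ overlap in null sets, and $\kappa(\cdot,u)\ge\ell-1$ on each of them. Thus
\[
1\ge\P\big(\kappa(W,u)\ge\ell-1\big)\ge\tfrac12\,n!\,e^{-\ell^2/2-\ell}.
\]
This forces $\ell=(1+o(1))L$. Since $\nm a/\chi=o(L)$, the first claim follows. The displayed probability is then $e^{-o(L^2)}$. As $\kappa(\cdot,u)$ is $1$-Lipschitz, concentration gives $\E\kappa(W,u)\ge\ell-1-o(L)$. \qed

\paragraph*{Below the Threshold.} For $s<1$ take $\eta=(1-s)/2$. Then \eqref{eq:below} holds for large $n$, and $t^2=(16+o(1))(\eta/s)^2\log n$. The first statement follows for sufficiently small $c(s)$.

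\paragraph*{Above the Threshold.} For a population with center $a$, let $\mu=\max_{\nm u=1}h(u)$. Taking $u=a/\nm a$ shows $\mu\ge\nm a$. By \eqref{eq:Fh}, the means are exactly the points $\mu u$ with $u$ a maximizer, as observed in \cite{Dev2}. Moreover,
\begin{equation}\label{eq:excess}
F(z)-F(m)=\nm z^2-2h(z)+\mu^2\ge(\mu-\nm z)^2 .
\end{equation}
Write $\mu_{\mathrm{iso}}$ for the value of $\mu$ under the normal population with $\sigma=s\sigma_n$. Fix $\eta$ and let $\sigma'=\min\{\sigma,(1-\eta)\sigma_*\}$. For large $n$, Theorem \ref{thm:bias} shows that the means at level $\sigma'$ have norm at most $\nm a+\sigma'$. Since $\kappa$ is subadditive in its first argument, $\mu_{\mathrm{iso}}\le\nm a+\sigma'+(\sigma-\sigma')L$. As $\eta$ is arbitrary, we obtain
\begin{equation}\label{eq:iso}
\mu_{\mathrm{iso}}\le\big(\max\{1,s\}+o(1)\big)\nm a,
\end{equation}
uniformly for bounded $s$.

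For the lower bound, let $\bar a$ be the average of the vectors $ga$. A random permutation has one fixed point on average, so \eqref{eq:overlap} gives $\nm{\bar a}^2=\ip{a,\bar a}=o(\nm a^2)$. For the normal population, $h(u)=\E\kappa(ga+\sigma W,u)$ for every $g$. Averaging over $g$ and using convexity gives $h(u)\ge\sigma\E\kappa(W,u)-\nm{\bar a}$ for unit vectors $u$. By Lemma \ref{lem:width}, $h(b/\nm b)\ge(s-o(1))\nm a$ for all $b\in\T_n$. For $s>1$ this matches \eqref{eq:iso}, and the second statement follows from \eqref{eq:excess}. \qed

\subsection{Proof of Theorem \ref{thm:jump}}\label{app:jump}

We first show that correlation with $a$ restricts the number of alignments that remain available for fitting noise.

\begin{lemma}\label{lem:count}
Let $a\in\T_n$, $\nm y=1$, and $0\le\alpha\le1$. For large $n$, the set $S=\{g:\ip{a,gy}\ge\alpha\nm a\}$ has at most $n^{(1-\alpha+\zeta)n+1}$ elements, where $\zeta=n^{-1/12}$.
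\end{lemma}

\proof We may assume that $\alpha>\zeta$ and $S\ne\emptyset$. Let $P$ be the fraction of pairs $(g,g')\in S^2$ for which $g'g^{-1}$ fixes more than $(\alpha-\zeta)n$ nodes. By \eqref{eq:overlap},
\[
\alpha^2\nm a^2\le\Big\lVert\frac1{|S|}\sum_{g\in S}g^{-1}a\Big\rVert^2\le\big(P+(\alpha-\zeta)^2+n^{-1/3}\big)\nm a^2 .
\]
Hence $P\ge\zeta^2-n^{-1/3}\ge1/n$. Counting the possible $g'$ for each $g$ gives $P\le n^{(1-\alpha+\zeta)n}/|S|$. \qed

\bigskip

Let $s$ range over a compact subset of $(0,\infty)$. All error terms below are uniform in $s$. Put $\sigma=s\sigma_n$, and let $\Pi$ be the coordinate projection onto the pairs inside blocks. There are at most $D/k$ such pairs. The population $Q_s$ is represented by
\[
X=\theta(a+\sigma\Pi W)+(1-\theta)(a+\sigma W).
\]
Let $h$ and $\mu$ refer to $Q_s$, and let $h_0(u)=\E\kappa(a+\sigma\Pi W,u)$. For unit vectors $u$, convexity gives
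\begin{equation}\label{eq:split}
h(u)\le\theta h_0(u)+(1-\theta)\mu_{\mathrm{iso}} .
\end{equation}

\medskip\noindent
\emph{Step 1: Lower bound on $\mu$.} Let $n'=\lfloor n/k\rfloor$ and $b\in\T_{n'}$. Let $u$ equal $b/(\sqrt k\nm b)$ on each block and zero elsewhere. Using only permutations within the blocks, Lemma \ref{lem:width} gives
\[
h(u)\ge(1-o(1))\,\sigma\sqrt{2k\log n'!}-\nm{\Pi a}=(s-o(1))\nm a .
\]
Since also $\mu\ge\nm a$, we have $\mu\ge(\max\{1,s\}-o(1))\nm a$. By \eqref{eq:iso} and \eqref{eq:split}, every maximizer $u$ of $h$ on the unit sphere satisfies
\begin{equation}\label{eq:h0low}
h_0(u)\ge\big(\max\{1,s\}-o(1)\big)\nm a .
\end{equation}

\medskip\noindent
\emph{Step 2: Upper bound on $h_0$.} Split an arbitrary unit vector as $u=u_1+u_2$, where $u_2$ consists of the entries of absolute value greater than $k^{1/4}/\sqrt D$. Put $\omega_i=\nm{u_i}$, so that $\omega_1^2+\omega_2^2=1$. For every $g$,
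\begin{equation}\label{eq:parts}
|\ip{a,gu_2}|\le\nm{u_2}_1\le k^{-1/4}\nm a,\qquad\nm{\Pi gu_1}\le k^{-1/4}.
\end{equation}
The second bound gives $\E\max_g\sigma\ip{W,\Pi gu_1}\le\sigma Lk^{-1/4}=o(\nm a)$. Therefore
\begin{equation}\label{eq:h0}
h_0(u)\le\E\max_g\big(\ip{a,gu_1}+\sigma\ip{W,\Pi gu_2}\big)+o(\nm a).
\end{equation}
For $1\le j\le k$, let $G_j$ be the set of all $g$ with $\frac jk\omega_1\nm a\le\ip{a,gu_1}<\frac{j+1}k\omega_1\nm a$. Let $G_0$ consist of the remaining permutations, and omit empty classes. By Lemma \ref{lem:count}, $\log|G_j|\le(1-j/k+o(1))\,n\log n$. This also holds trivially for $j=0$. The variables $Y_j=\max_{g\in G_j}\ip{W,\Pi gu_2}$ thus satisfy
\[
\sigma\E Y_j\le\big(s\omega_2\sqrt{1-j/k}+o(1)\big)\nm a .
\]
They are $1$-Lipschitz in $W$, so $\sigma\E\max_j(Y_j-\E Y_j)\le\sigma\sqrt{2\log(k+1)}=o(\nm a)$. From \eqref{eq:h0} we conclude
\begin{equation}\label{eq:h0up}
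h_0(u)\le\Big(\max_{0\le\alpha\le1}\big(\alpha\omega_1+s\sqrt{1-\alpha}\,\omega_2\big)+o(1)\Big)\nm a .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\big(\alpha\omega_1+s\sqrt{1-\alpha}\,\omega_2\big)^2\le\alpha^2+s^2(1-\alpha)\le\max\{1,s\}^2 .
\end{equation}
The last inequality is strict for $0<\alpha<1$. Together with \eqref{eq:iso}, \eqref{eq:split}, and Step 1, these bounds show that $\mu=(\max\{1,s\}+o(1))\nm a$.

\medskip\noindent
\emph{Step 3: Dichotomy.} Take any sequence of centers $a\in\T_n$, parameters $s$, and maximizers $u$, with $n\to\infty$. Pass to a subsequence along which $s$, $\omega_1$, and $\omega_2$ converge. By \eqref{eq:h0low} and \eqref{eq:h0up}, the limits attain equality throughout \eqref{eq:cs} for some $\alpha$. This forces $\alpha=1$ or $\alpha=0$, so one of two cases occurs:
\begin{enumerate}
\item[(A)] $\lim s\le1$ and $\omega_1\to1$. Then \eqref{eq:h0} gives $h_0(u)\le\kappa(a,u)+o(\nm a)$, and hence $\kappa(a,u)/\nm a\to1$.
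\item[(B)] $\lim s\ge1$ and $\omega_2\to1$. Then \eqref{eq:parts} gives $\kappa(a,u)/\nm a\to0$.
\end{enumerate}
For fixed $s>1$ only case (B) is possible. Since the means are the points $\mu u$, the first assertion follows.

\medskip\noindent
\emph{Step 4: Two means.} Let $I_+$ be the set of all $s\in[1/2,2]$ for which some maximizer satisfies $\kappa(a,u)\ge\nm a/2$. Define $I_-$ in the same way with $\kappa(a,u)\le\nm a/2$. Both sets are closed, because $h$ is jointly continuous in $(s,u)$ and the unit sphere is compact. They cover $[1/2,2]$. By Step 3, we have $1/2\in I_+$ and $2\in I_-$ for large $n$. An interval is connected, so there is some $s\in I_+\cap I_-$.

Let $u$ and $u'$ be maximizers for this $s$ with $\kappa(a,u)\ge\nm a/2\ge\kappa(a,u')$. Along every convergent subsequence as in Step 3, $u$ falls under case (A) and $u'$ under case (B). Hence $s\to1$ and $\mu=(1+o(1))\nm a$. The means $m=\mu u$ and $m'=\mu u'$ satisfy $\delta(m,a)=o(\nm a)$ and $\kappa(a,m')=o(\nm a^2)$. Thus $\delta(m',a)=(\sqrt2+o(1))\nm a$, and the triangle inequality completes the proof. \qed

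\end{document}
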